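# Model Selection by the Lasso for Empirical Data: Matching the Best Penalty in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the probability that the lasso selects the true model require a well-chosen penalty. The right choice depends on the unknown signs, support and noise distribution. We choose the penalty from the data, using the margin in the optimality conditions. Under the irrepresentable condition, this choice does as well as an oracle that searches the whole lasso path knowing the truth, up to a small error probability and an additive change in the nonzero coefficients. For bounded designs the change is of order $n^{-1/2}$, with no factor depending on the number of predictors. The errors need only be independent and centered, with bounded variances. For fixed sparsity, the rule can be made consistent exactly when some deterministic penalty of order larger than $\sqrt n$ is consistent.

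**Keywords** Lasso, Model selection, Tuning parameter, Finite variance

**2000 MR Subject Classification** 62J05, 62J07

## 1 Introduction

The lasso of Tibshirani [17] fits a regression and selects its variables in one convex program. In the sparse linear model $y=X\beta+\epsilon$, with $n$ observations and $p$ predictors, it is
$$
\widehat\beta(\lambda)\in\operatorname*{argmin}_{b\in\mathbb R^p}\Big\{\tfrac12\|y-Xb\|_2^2+\lambda\|b\|_1\Big\}.
$$
Let $\widehat S(\lambda)$ and $S$ be the supports of $\widehat\beta(\lambda)$ and $\beta$. Model selection consistency means that $P(\widehat S=S)\to1$.

Zhao and Yu [21] showed that the irrepresentable condition is nearly necessary and sufficient for recovering the signs of $\beta$. Wainwright [19] obtained the rates for subgaussian errors. Lounici [14] treated the thresholded lasso under finite variance, and Lahiri [10] gave necessary and sufficient conditions on the design and the penalty.

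Yang and Yang [20] studied *empirical data*, where the signs of $\beta$ and the noise law are unknown and the noise has finite variance. Their main theorem is the bound
$$
P(\widehat S(\lambda)=S)\ge P(\|W\|_\infty\le G_n),\qquad W=X'\epsilon/\sqrt n, \tag{1.1}
$$
with an explicit $G_n=G_n(\lambda)$. Under its stated hypotheses that theorem is false (Example 1). A bound of this form does hold under the irrepresentable condition, by the arguments of [18, 19]. It is useful only for $\lambda$ in a window whose endpoints are unknown for empirical data.

Several methods choose $\lambda$ from the data.

- Information criteria [4, 7] charge at least order $\log p$ for each variable.
- Self-normalization [1] and the bootstrap [5, 11] bound or estimate a quantile of $\|W\|_\infty$, under higher moments and growth conditions on $p$.
- The scheme of Chichignoud, Lederer and Wainwright [6] has the guarantee closest to ours. Given a constant depending on the design, it matches the sup-norm bound of an oracle penalty within a constant factor. It recovers $S$ after thresholding.

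We compare instead with the *actual* probability that the lasso path contains the true signed model, for the design and noise law at hand. No tuning method can recover the signs with higher probability. Theorem 2.1 shows that one explicit rule selects $S$ with nearly this probability, at an additive cost in signal strength that does not involve $p$. The rule also attains the valid form of (1.1) at the best $\lambda$, with a similar additive loss. We know of no earlier guarantee of this kind, even for Gaussian errors. Example 2 shows that neither a criterion linear in the model size nor a fixed multiple of a noise quantile has it.

The underlying fact is that noise may bring false variables into the model, but rarely with a wide margin, however many variables there are. Several ingredients are borrowed. The polyhedral description of selection events appears in [12]. The slack in the optimality conditions measures stability in [16]. Spacings between knots of the path are used for Gaussian testing in [8, 13]. Our covariance argument is a discrete form of Stein's identity [15], which gives the degrees of freedom of the lasso [22]. We combine it with the one-sided resampling technique of [2].

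Section 2 gives the setting, the rule and the main theorem. Section 3 derives consistency results. Section 4 contains examples, and Section 5 proves the theorems of Section 2.

## 2 Data Setting, Notations and Conditions

The design $X$ is deterministic. The errors $\epsilon_i$ are independent, with mean zero and finite variances $\sigma_i^2$. Let $S=\{1,\dots,q\}$ with $1\le q<p$, and let $s=\operatorname{sign}(\beta)$. Put
$$
C=X'X/n,\qquad \mu=\lambda/\sqrt n,\qquad z_0=\sqrt n\,C\beta,\qquad z=X'y/\sqrt n=z_0+W.
$$
Then $\sqrt n\,\widehat\beta(\lambda)$ minimizes
$$
\tfrac12b'Cb-z'b+\mu\|b\|_1. \tag{2.1}
$$
We use the irrepresentable condition in its sign-free form.

**(A1)** $C_{SS}$ is invertible, and for some $\eta\in(0,1]$ the vectors $a_j=C_{SS}^{-1}C_{Sj}$ satisfy $\|a_j\|_1\le1-\eta$ for all $j\notin S$.

Set $\rho=\eta/(2-\eta)$, and let $d_j$ be the $l_1$-norm of row $j$ of $C_{SS}^{-1}$. The noise enters our error term only through
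$$
v=E\max_{j\le p}\frac1n\sum_{i=1}^nX_{ij}^2\epsilon_i^2\ \le\ \bar v=\frac1n\sum_{i=1}^n\sigma_i^2\max_{j\le p}X_{ij}^2 .
$$
If $|X_{ij}|\le K$ and $\sigma_i\le\sigma$, then $v\le K^2\sigma^2$ for every $p$. More generally, $v$ is bounded under the envelope condition of [14]. It is also bounded for bounded errors and any design with $C_{jj}\le1$.

**The margin.** A *pattern* is a vector $r\in\{-1,0,1\}^p$ whose support $M$ is empty or has $C_{MM}$ invertible. For any $z\in\mathbb R^p$ and $\mu>0$, put
$$
b_M=C_{MM}^{-1}(z_M-\mu r_M),\qquad b_{M^c}=0,\qquad c=z-Cb,
$$
$$
g_r(z,\mu)=\min\left\{\min_{j\in M}\frac{r_jb_j}{\|e_j'C_{MM}^{-1}\|_1},\ \min_{j\notin M}\frac{\mu-|c_j|}{1+\|C_{jM}C_{MM}^{-1}\|_1}\right\}.
$$
Here $e_j$ is a coordinate vector. We call the two kinds of terms *active* and *inactive*. They have three elementary properties.

**(P1)** The function $g_r$ is a minimum of finitely many linear functions of $(z,\mu)$. Each has a $z$-gradient of $l_1$-norm one and a $\mu$-slope in $[-1,1]$.

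**(P2)** If a minimizer of (2.1) has pattern $r$, then $g_r\ge0$ by the optimality conditions. If $g_r>0$, then $b$ is the unique minimizer and has pattern $r$. Indeed, the objective at any $\tilde b$ exceeds its value at $b$ by
$$
\tfrac12(\tilde b-b)'C(\tilde b-b)+\sum_j(\mu|\tilde b_j|-c_j\tilde b_j),
$$
which is positive unless $\tilde b=b$. Hence the open convex sets $A_r(\mu)=\{z:g_r(z,\mu)>0\}$ are disjoint.

**(P3)** Assume (A1), and let $r$ have support $S$. At $z=z_0+W$,
$$
b_S=\sqrt n\beta_S+C_{SS}^{-1}(W_S-\mu r_S),\qquad c_j=W_j-a_j'W_S+\mu a_j'r_S\quad(j\notin S).
$$
Raising $\mu$ by $t$ lowers each active term by at most $t$ and raises each inactive term by at least $\rho t$. Adding $C_{\cdot S}h$ to $z$ adds $h$ to $b_S$ and leaves $c$ unchanged. Since $1+1/\rho=2/\eta$, for $t\ge0$ we get
$$
g_s(z+C_{\cdot S}h,\ \mu+t/\rho)\ge g_s(z,\mu)+t\quad\text{if }s_jh_j\ge 2td_j/\eta\text{ for all }j\in S. \tag{2.2}
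$$

At the noiseless point, (P3) gives
$$
g_s(z_0,\mu)\ge G_n(\lambda):=\min\Big\{\min_{j\in S}\frac{\sqrt n|\beta_j|}{d_j}-\frac{\lambda}{\sqrt n},\ \frac{\rho\lambda}{\sqrt n}\Big\}. \tag{2.3}
$$
Thus $\|W\|_\infty<G_n(\lambda)$ implies $\widehat S(\lambda)=S$. This is the valid form of (1.1).

We replace the unobservable quantity $G_n$ by the observed *margin*
$$
\widehat G(\lambda)=\max\{0,\ \max_r g_r(z,\lambda/\sqrt n)\}.
$$
By (P2), only $r=\operatorname{sign}\widehat\beta(\lambda)$ has to be examined to compute it.

**The rule.** Fix $\omega>0$. Among all $\lambda\ge\omega\sqrt n$ with $\widehat G(\lambda)\ge\omega$, keep those for which $\widehat S(\lambda)$ has the most elements. Let $\widehat\lambda$ be the smallest of them, and put $\widetilde S_\omega=\widehat S(\widehat\lambda)$.

All large $\lambda$ have margin at least $\omega$, and each pattern contributes a closed interval. So $\widehat\lambda$ exists and can be read off the lasso path. It depends only on $X$, $y$ and $\omega$.

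Our benchmark is the following probability. For $\beta^\circ\in\mathbb R^p$, let
$$
\Pi(\beta^\circ)=P\big(\text{for the response }X\beta^\circ+\epsilon,\text{ some lasso solution at some }\lambda>0\text{ has the signs of }\beta^\circ\big).
$$

**Theorem 2.1.** *Assume (A1). Let $\omega>0$ and $\alpha=1600\,v/(\rho\omega^2)$. The following hold for all $n$, $p$ and $q$.*

*(i) With probability at least $1-\alpha$, every $\lambda\ge\omega\sqrt n$ with $\widehat G(\lambda)\ge\omega$ satisfies $\widehat S(\lambda)\subseteq S$. Consequently $P(\widetilde S_\omega\not\subseteq S)\le\alpha$, and*
$$
P(\widetilde S_\omega=S)\ge P\big(\widehat S(\lambda)=S\text{ and }\widehat G(\lambda)\ge\omega\text{ for some }\lambda\big)-\alpha. \tag{2.4}
$$

*(ii) Suppose $\beta^\circ$ has the signs of $\beta$ and*
$$
|\beta_j|\ge|\beta_j^\circ|+\frac{2\omega d_j}{\eta\sqrt n}\qquad(j\in S).
$$
*Then*
$$
P(\widetilde S_\omega=S)\ge\Pi(\beta^\circ)-\alpha. \tag{2.5}
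$$

*(iii) We have*
$$
P(\widetilde S_\omega=S)\ge\sup_{\lambda>0}P\big(\|W\|_\infty\le G_n(\lambda)-\omega\big)-\alpha.
$$

**Remark 2.1.** In (1.1), $G_n$ has to exceed $\|W\|_\infty$, which is typically of order $\sqrt{\log p}$. The observed margin only has to exceed a multiple of $\sqrt{v/\rho}$. Part (i) needs no condition on signal strength. If $v/\rho$ is bounded, any sequence $\omega_n\to\infty$ gives $\alpha\to0$, so neither $v$ nor $\eta$ has to be known. The constant 1600 has not been optimized and is not meant for numerical calibration.

**Remark 2.2.** For Gaussian errors, $v$ may be replaced by $\max_j\operatorname{Var}W_j$, so no bound on the entries of $X$ is needed. Indeed, the proof uses only that $W$ is a sum of independent centered vectors. Split each $\epsilon_i$ into $m$ independent, identically distributed Gaussian summands. As $m\to\infty$, the resulting value of $v$ tends to $\max_j\operatorname{Var}W_j$.

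**Remark 2.3.** The proofs of (ii) and (iii) produce a qualifying penalty with pattern $s$. If least squares on $S$ also has the signs $s$, then so does $\widehat\beta(\widehat\lambda)$ on the event of success. The reason is that $C_{SS}^{-1}(z_S-\mu s_S)$ has the signs $s_S$ on an interval of values of $\mu$, and this interval then contains $0$.

For a single penalty, there is a sharp inequality that needs no condition on the design.

**Theorem 2.2.** *Let $X$, $\beta$ and $\lambda>0$ be arbitrary. Let $r_0$ be the sign vector of a lasso solution for the noiseless response $X\beta$, and let $G_0$ be the margin for that response. Then*
$$
E\Big[\widehat G(\lambda)\big(\widehat G(\lambda)+G_0\big)\,\mathbf 1\{\operatorname{sign}\widehat\beta(\lambda)\ne r_0\}\Big]\le\bar v,
$$
*and the constant one on the right cannot be lowered.*

## 3 Model Selection Consistency

Now $X$, $\beta$ and $p$ may depend on $n$, while $\eta$ is fixed. We use two more conditions.

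**(A2)** $v=O(1)$.

**(A3)** The errors are i.i.d. from a fixed law with variance $\sigma^2\in(0,\infty)$. The number $q$ is fixed, the eigenvalues of $C_{SS}$ are bounded away from $0$ and $\infty$, and $\max_{i\le n,\,j\le q}|X_{ij}|=o(\sqrt n)$.

We also need a standard variance bound. Let $Z$ be a finite maximum of forms $u'W$ with $\|u\|_1\le1$. Let $\epsilon^*$ be an independent copy of $\epsilon$, and let $Z^{(i)}$ be $Z$ with $\epsilon_i$ replaced by $\epsilon_i^*$. The Efron–Stein inequality [2, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})_+^2$. Using the form that attains $Z$, and then Minkowski's inequality, we get
$$
\operatorname{Var}Z\le E\max_j\frac1n\sum_iX_{ij}^2(\epsilon_i-\epsilon_i^*)^2\le4v. \tag{3.1}
$$

### 3.1 General dimensional setting

Here $p$ is unrestricted. Let $H_n$ be the supremum of $g_r(z,\mu)$ over $\mu>0$ and patterns $r$ with support $S$.

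**Theorem 3.1.** *Under (A1)–(A3), the following are equivalent.*

*(a) There are deterministic $\lambda_n$ with $\lambda_n/\sqrt n\to\infty$ and $P(\widehat S(\lambda_n)=S)\to1$.*

*(b) $H_n\to\infty$ in probability.*

*(c) $P(\widetilde S_{\omega_n}=S)\to1$ for some deterministic $\omega_n\to\infty$.*

*When they hold, (c) holds for every sufficiently slowly diverging $\omega_n$. Moreover, for every fixed $\omega$,*
$$
P(\widetilde S_\omega=S)\ge1-\frac{1600\,v}{\rho\omega^2}-o(1).
$$

**Proof.** By (2.4), statement (b) implies (c) and the two final assertions. Since $\widetilde S_\omega=S$ forces $H_n\ge\omega$, (c) implies (b).

Assume (a), and put $\mu_n=\lambda_n/\sqrt n$. Suppose two outcomes $W,\tilde W$ give solutions $b,\tilde b$ with support $S$ and patterns $r\ne\tilde r$. Then
$$
W_S-\tilde W_S=C_{SS}(b-\tilde b)_S+\mu_n(r-\tilde r)_S,\qquad (r-\tilde r)'(b-\tilde b)\ge0.
$$
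Multiplying by $(r-\tilde r)_S'C_{SS}^{-1}$ shows that $\|W_S-\tilde W_S\|_2$ is at least a constant times $\mu_n$. So for large $n$, at most one such pattern $r=r_n$ occurs on the event $\{\|W_S\|_2\le\sqrt{\mu_n}\}$. As $W_S=O_P(1)$, this pattern occurs with probability tending to one.

By (P3), $r_jb_j=m_{j,n}+r_j(C_{SS}^{-1}W_S)_j$ with $m_{j,n}$ deterministic. By (A3), the random term has variance bounded away from $0$ and $\infty$, and it is asymptotically normal by Lindeberg's theorem. Since $P(r_jb_j>0)\to1$, we must have $m_{j,n}\to\infty$. Raise $\mu_n$ by $(\min_jm_{j,n})^{1/2}$. By (P3), the smallest active term and the smallest inactive term then both tend to infinity in probability. This proves (b).

Assume (b). For $r$ with support $S$, put
$$
\mu_r=\max_{j\notin S,\ \tau=\pm1}\frac{\tau(W_j-a_j'W_S)}{1-\tau a_j'r_S}.
$$
All inactive terms are positive exactly when $\mu>\mu_r$. Also, $g_r(z,\mu)>\omega$ implies $\mu>\mu_r+\omega$. By (3.1), $\operatorname{Var}\mu_r\le4v/\rho^2$.

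Choose $\omega_n\to\infty$ with $P(H_n>\omega_n)\to1$. The event
$$
T_n=\big\{\|W_S\|_\infty\le\omega_n/3,\ \ |\mu_r-E\mu_r|\le\omega_n/3\text{ for all }2^q\text{ such patterns}\big\}
$$
has probability tending to one. Fix one outcome in $T_n\cap\{H_n>\omega_n\}$, and a pair $(r,\mu_n)$ with $g_r(z,\mu_n)>\omega_n$ at that outcome. This pair is deterministic, and $\mu_n>\omega_n$.

Between two outcomes in $T_n$, the active terms and $\mu_r$ change by at most $2\omega_n/3$. Hence $g_r(z,\mu_n)>0$ throughout $T_n$, and (a) follows from (P2). ∎

### 3.2 Ultra-high dimensional setting

When $\log p=o(n)$, the comparison extends to all tuning methods, including those that use the data and the true $\beta$.

**Theorem 3.2.** *Assume (A1), (A3), $\max_{i,j}|X_{ij}|=O(1)$ and $\log p=o(n)$. If $\Pi(\beta)\to1$, then (a)–(c) of Theorem 3.1 hold.*

**Proof.** Condition (A2) holds because the design is bounded. Let $H(z)=\sup_{\mu>0}g_s(z,\mu)$. It is finite, because $s_S'C_{SS}^{-1}s_S>0$ makes some active term decrease in $\mu$. By (P1), $H$ is concave and 1-Lipschitz for $\|\cdot\|_\infty$. By assumption and (P2), $P(H(z)\ge0)\to1$.

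Let $u=u(z)$ be a measurable supergradient of $H$. Then $\|u\|_1\le1$, and (2.2) gives
$$
u'C_{\cdot S}s_S\ge\gamma_n:=\eta/(2\max_jd_j).
$$
By (A3), $\gamma_n$ is bounded away from zero.

Fix $t>0$ and put $m_i=-t(X_Ss_S)_i/\sqrt n=O(n^{-1/2})$. Choose bounded sets $B_-\subset(-\infty,0)$ and $B_+\subset(0,\infty)$ of positive probability under the noise law. We modify the errors independently.

- If $m_i>0$ and $\epsilon_i\in B_-$, then with probability $\theta_i$ replace $\epsilon_i$ by a fresh draw from the noise law conditioned on $B_+$.
- If $m_i<0$, do the same with $B_-$ and $B_+$ exchanged.

Call the result $\tilde\epsilon_i$. Choose $\theta_i=O(n^{-1/2})$ so that $E\tilde\epsilon_i=m_i$, and put $\tilde z=z_0+X'\tilde\epsilon/\sqrt n$.

The law of $\tilde\epsilon_i$ has density $1+O(n^{-1/2})$ with respect to the noise law. So the joint density has second moment $(1+O(1/n))^n=O(1)$. By Cauchy–Schwarz, $P(H(\tilde z)\ge0)\to1$.

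The variables $h_i=E(\tilde\epsilon_i-\epsilon_i\mid\epsilon_i)$ are independent, uniformly $O(n^{-1/2})$, and have means $m_i$. Hoeffding's inequality and a union bound give
$$
\big\|E(\tilde z-z\mid\epsilon)+tC_{\cdot S}s_S\big\|_\infty=\|X'(h-m)\|_\infty/\sqrt n=O_P\big(\sqrt{\log(2p)/n}\big)=o_P(1).
$$
Given $\epsilon$, the variance of $u'(\tilde z-z)$ is $O(n^{-1/2})$. Therefore
$$
H(\tilde z)\le H(z)+u'(\tilde z-z)\le H(z)-\gamma_nt+o_P(1).
$$
Thus $H_n\ge H(z)\ge\gamma_nt-o_P(1)$. Since $t$ is arbitrary, (b) holds. ∎

An explicit sufficient condition is available for all $p$ and $q$.

**Corollary 3.1.** *Assume (A1) and*
$$
\frac\eta2\min_{j\in S}\frac{\sqrt n|\beta_j|}{d_j}\ge E\|W\|_\infty+2\omega.
$$
*Then $P(\widetilde S_\omega=S)\ge1-1604\,v/(\rho\omega^2)$.*

**Proof.** The left side of the assumption equals $\max_\lambda G_n(\lambda)$. Apply Theorem 2.1(iii), (3.1) and Chebyshev's inequality. ∎

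Symmetrization gives $E\|W\|_\infty\le\{8v\log(2p)\}^{1/2}$; see [3] for worst-case orders under envelope conditions. Now take the setting of [20, Theorem 3.2], where $p=O(e^{n^{c_2}})$ and $\min_{j\in S}|\beta_j|>n^{(c_3-1)/2}$ with $0<c_2<c_3<1$. Under (A1)–(A3), the rule with $\omega_n=\log n$ is consistent. It needs neither a Bernstein condition nor knowledge of $c_3$.

## 4 Examples

The examples below are calculated, not simulated. The errors are standard normal except in Example 4.

### 4.1 Model selection

**Example 1 (the hypotheses of [20] do not suffice).** Theorem 2.1 of [20] assumes that the rows of $C_{S^cS}$ have $l_2$-norms bounded below one. It assumes the same of the canonical correlations between the relevant and irrelevant columns.

Take $p=4$, $\beta=(1,1,1,0)'$, $C_{SS}=I$, $C_{4S}=(\frac12,\frac12,\frac12)$ and $C_{44}=1$. Both quantities equal $\sqrt3/2$. For $\lambda=n^{3/4}$, the $G_n$ of [20] tends to infinity, so the right side of (1.1) tends to one.

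With probability tending to one, however, $z_1,z_2,z_3>0$, and a solution with support $S$ must then have positive signs. It would need $|c_4|\le\mu$, whereas $c_4=\frac32\mu+O_P(1)$. Hence $P(\widehat S(\lambda)=S)\to0$.

The proof in [20] actually uses a much smaller bound on these $l_2$-norms, and that bound implies (A1).

**Example 2 (other tuning rules).** Let $p=n$, $C_{jj}=1$ and $\ell=\sqrt{2\log n}$. All values below are up to factors $1+o_P(1)$.

In design I, $S=\{1,2\}$, $C_{12}=\frac12$, the other correlations vanish, and $\sqrt n\beta_S=(2\ell,\ell)'$. The lasso selects $S$ exactly for $\ell<\mu<\frac32\ell$. The path passes through $\{1\}$, $S$ and $S\cup\{j\}$, where $j\notin S$ maximizes $|W_j|$. These two steps lower the least squares residual sum of squares by $\frac34\ell^2$ and $\ell^2$. The second drop is the larger. So with probability tending to one, $S$ does not minimize $\mathrm{RSS}(M)+\kappa|M|$ over the path for any $\kappa$.

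In design II, $S=\{1\}$ and $\sqrt n\beta_1=3\ell$, with $C_{1j}=\frac35$ and $C_{jk}=\frac9{25}$ for distinct $j,k>1$. The lasso selects $S$ exactly for $2\ell<\mu<3\ell$.

The norm $\|W\|_\infty$ is $\ell$ in design I and $\frac45\ell$ in design II. Suppose $\mu$ is a constant $\kappa$ times a fixed quantile of $\|W\|_\infty$. Consistency then requires $\kappa\le\frac32$ in design I and $\kappa\ge\frac52$ in design II.

In both designs the margin at the midpoint of the window is of order $\ell$. By (2.4) and Remark 2.2, our rule is consistent in both whenever $\omega_n\to\infty$ and $\omega_n=o(\ell)$.

### 4.2 The cost of tuning

**Example 3 (some additive loss is necessary).** Let $p=3$ and $C=I$, and take any selector that is consistent at $\beta=(1,0,0)'$. By contiguity, it omits variable 2 with probability tending to one at $(1,t/\sqrt n,0)'$, for each fixed $t$. The same then holds along some sequence $t_n\to\infty$ with $t_n=o(\sqrt n)$. Yet the lasso with $\mu=t_n/2$ is consistent along that sequence.

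So no single selector is consistent whenever an oracle penalty is. In particular, $\omega_n$ in Theorem 3.1(c) cannot be chosen once for all sequences.

### 4.3 Different noise terms

**Example 4 ($v$ cannot be replaced by the noise variance).** Let $X=\sqrt nI_n$ and $L=n^{1/4}$, and let $R_i$ be independent random signs. Consider $n$ models, all with $\sqrt n\beta_1=4L$.

- In model 1, $S=\{1\}$ and $\epsilon_i=R_i+Z_i$. The independent $Z_i$ equal $\pm L$ with probability $1/(2n)$ each, and are zero otherwise.
- In model $j\ge2$, $S=\{1,j\}$, $\sqrt n\beta_j=L$ and $\epsilon_i=R_i$.

All variances are at most 2, and $\eta=d_j=1$. Take $\omega=L/8$, and shrink each nonzero coefficient by $2\omega/\sqrt n$ to obtain $\beta^\circ$. For large $n$, $\Pi(\beta^\circ)=1$ in every model.

In model 1, the event that $Z_j=L$ and all other $Z_i$ vanish has probability at least $1/(2en)$. Given this event, $y$ has the law of model $j$. Thus every selector $\check S$ satisfies
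$$
P_1(\check S\ne\{1\})\ge\frac1{2en}\sum_{j\ge2}P_j(\check S=\{1,j\}).
$$
For large $n$, it therefore errs with probability at least $1/7$ in one of the models. Hence no method satisfies (2.5) with a constant multiple of the noise variance in place of $v$.

## 5 Proofs of Theorems 2.1 and 2.2

Both proofs use a separation argument. Suppose $A_r(\mu)$ is nonempty, does not contain $z_0$, and is at $l_\infty$-distance at least $D\ge0$ from $z_0$. By convexity, there is a deterministic $u_r$ with $\|u_r\|_1=1$ and $u_r'(z-z_0)\ge D$ on $A_r(\mu)$. By (P1), the open cube of radius $g_r(z,\mu)$ about any $z\in A_r(\mu)$ lies in $A_r(\mu)$. Therefore
$$
u_r'(z-z_0)\ge D+g_r(z,\mu)\qquad\text{for all }z\in A_r(\mu). \tag{5.1}
$$

Let $x_i\in\mathbb R^p$ be row $i$ of $X/\sqrt n$, and put $\xi_i=\epsilon_ix_i$. Then $W=\sum_i\xi_i$. We begin with the simpler theorem.

### 5.1 Proof of Theorem 2.2

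By (P1) and (P2), (5.1) holds with $D=G_0$ for each $r\ne r_0$ with $A_r(\mu)$ nonempty. Summing over these patterns, define
$$
U(z)=\sum_{r\ne r_0}g_r(z,\mu)_+\,u_r .
$$
At most one term is nonzero at any point.

We claim that $\|U(z)-U(\tilde z)\|_1\le\|z-\tilde z\|_\infty$. If only one pattern contributes at the two points, this follows from (P1). If $z\in A_r(\mu)$ and $\tilde z\in A_{\tilde r}(\mu)$ with $r\ne\tilde r$, the open cubes about them are disjoint. Then $g_r(z,\mu)+g_{\tilde r}(\tilde z,\mu)\le\|z-\tilde z\|_\infty$, which proves the claim.

By (5.1), the expectation in the theorem is at most $E[U(z)'W]$. Since $\xi_i$ is centered and independent of $z-\xi_i$,
$$
E[U(z)'W]=\sum_iE\big[\{U(z)-U(z-\xi_i)\}'\xi_i\big]\le\sum_iE\|\xi_i\|_\infty^2=\bar v.
$$

For sharpness, take $n=p=1$, $X=1$ and $\beta=0$. The expectation is $E[(|\epsilon_1|-\mu)_+|\epsilon_1|]$, which tends to $\bar v$ as $\mu\to0$. ∎

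### 5.2 Proof of Theorem 2.1

Call a pattern *false* if its support is not contained in $S$. For a sequence $\zeta=(\zeta_i)$ of vectors in $\mathbb R^p$, write
$$
N(\zeta)=\max_j\Big(\sum_i\zeta_{ij}^2\Big)^{1/2},
$$
so that $EN(\xi)^2=v$. Put $t=\omega/7$. We may assume $v\le t^2/2$, since otherwise $\alpha>1$.

**Step 1: false patterns are far from $z_0$.** Let $\|w\|_\infty\le\rho\mu$. At the point $z_0+w$, minimize (2.1) over vectors $b$ supported in $S$, and put $c=z_0+w-Cb$. Then $\|c_S\|_\infty\le\mu$, and for $j\notin S$,
$$
|c_j|=|w_j-a_j'w_S+a_j'c_S|\le(2-\eta)\rho\mu+(1-\eta)\mu=\mu.
$$
So $b$ is an unrestricted minimizer. By (P2), $z_0+w$ lies in no $A_r(\mu)$ with $r$ false. Hence (5.1) holds with $D=\rho\mu$ for every false $r$ with $A_r(\mu)$ nonempty.

**Step 2: truncation.** Let $Y_i=\|\xi_i\|_\infty$. Then $\max_iY_i\le N(\xi)$ and
$$
P(N(\xi)>t)\le v/t^2\le\tfrac12.
$$
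The events $\{Y_i>t,\ \max_{k\ne i}Y_k\le t\}$ are disjoint. By independence,
$$
\tfrac12\sum_iE[Y_i\mathbf 1\{Y_i>t\}]\le E[N(\xi)\mathbf 1\{N(\xi)>t\}]\le v/t.
$$
This is a standard device for maxima of independent variables (cf. [9]).

Put $\zeta_i=\xi_i\mathbf 1\{Y_i\le t\}$ and $\overline W=\sum_i\zeta_i$. Since the $\xi_i$ are centered,
$$
\|E\overline W\|_\infty\le2v/t\le t. \tag{5.2}
$$
Also $EN(\zeta)^2\le v$, and $\zeta=\xi$ whenever $N(\xi)\le t$.

**Step 3: a covariance inequality.** Fix $\mu>0$. For each false $r$ with $A_r(\mu)$ nonempty, define
$$
F_r=\min\{g_r(z_0+\overline W,\mu),\ 7t-N(\zeta)\}.
$$
Let $F(\mu)$ be the maximum of these variables, with $\max\emptyset=-\infty$. By (P2), the events $\{F_r>0\}$ are disjoint.

Let $\zeta^*$ be an independent copy of $\zeta$, and put $\delta_i=\zeta_i^*-\zeta_i$. A superscript $(i)$ means that $\zeta_i$ is replaced by $\zeta_i^*$. There is a vector $h_r$, depending only on $\zeta$, such that $\|h_r\|_1\le1$ and
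$$
F_r^{(i)}-F_r\le|h_r'\delta_i|\le2t\qquad\text{for all }i. \tag{5.3}
$$
If the minimum defining $F_r$ is attained by a linear piece of $g_r$, take $h_r$ to be its $z$-gradient. Otherwise take $h_r=e_j$, where $j$ attains $N(\zeta)$, and use the triangle inequality.

For $a\ge2t$, let
$$
f_r=\min\{1,(F_r-a)_+/t\}.
$$
If $f_r^{(i)}>f_r$, then $F_r^{(i)}>a$, and so $F_r>a-2t$. Thus (5.3) gives
$$
(f_r^{(i)}-f_r)_+\le t^{-1}|h_r'\delta_i|\,\mathbf 1\{F_r>a-2t\}.
$$
Exchanging $\zeta_i$ and $\zeta_i^*$ does not change the joint law. Therefore
$$
\begin{aligned}
E[u_r'(\overline W-E\overline W)f_r]
&=\tfrac12\sum_iE[u_r'\delta_i\,(f_r^{(i)}-f_r)]\\
&\le\sum_iE[|u_r'\delta_i|\,(f_r^{(i)}-f_r)_+]\\
&\le t^{-1}E\Big[\mathbf 1\{F_r>a-2t\}\sum_i|u_r'\delta_i|\,|h_r'\delta_i|\Big].
\end{aligned}
$$
By the Cauchy–Schwarz and Minkowski inequalities, the last sum is at most
$$
N(\delta)^2\le2N(\zeta)^2+2N(\zeta^*)^2.
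$$

On $\{f_r>0\}$, Step 1 and (5.2) give $u_r'(\overline W-E\overline W)\ge\rho\mu+a-t$. Now sum over $r$. The events $\{F_r>a-2t\}$ are disjoint, so the number of patterns does not appear:
$$
(\rho\mu+a-t)\,P(F(\mu)\ge a+t)\le\frac2t\,E\big[(N(\zeta)^2+v)\,\mathbf 1\{F(\mu)>a-2t\}\big]. \tag{5.4}
$$

**Step 4: two applications of (5.4).** Taking $a=2t$ gives
$$
P(F(\mu)\ge3t)\le\frac{4v}{t(\rho\mu+t)}.
$$
Next take $a=5t$. On $\{F(\mu)>3t\}$ we have $N(\zeta)<4t$, so $N(\zeta)^2+v\le33t^2/2$. Hence
$$
P(F(\mu)\ge6t)\le\frac{33t}{\rho\mu+4t}\,P(F(\mu)\ge3t)\le\frac{132\,v}{(\rho\mu+t)(\rho\mu+4t)}. \tag{5.5}
$$

**Step 5: all penalties at once.** Suppose $N(\xi)\le t$, and $g_r(z,\mu)\ge7t$ for some false $r$ and some $\mu\ge7t$. Choose an integer $k\ge1$ with $|\mu-2kt|\le t$. By (P1), $g_r(z,2kt)\ge6t$. Since $\zeta=\xi$ and $7t-N(\zeta)\ge6t$, it follows that $F(2kt)\ge6t$.

By (5.5), the probability that a false pattern has margin at least $\omega$ at some $\mu\ge\omega$ is therefore at most
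$$
\frac v{t^2}+\frac{132\,v}{t^2}\int_0^\infty\frac{dx}{(2\rho x+1)(2\rho x+4)}
=\frac{49\,v}{\omega^2}\Big(1+\frac{22\log4}{\rho}\Big)\le\frac{1600\,v}{\rho\omega^2}.
$$

Outside this event, every model considered by the rule is a subset of $S$. Suppose also that some $\lambda$ has $\widehat S(\lambda)=S$ and $\widehat G(\lambda)\ge\omega$. Then $\lambda\ge\omega\sqrt n$, because $q<p$ and each inactive term is at most $\mu$. So $S$ is among the models considered, and it is the largest. This proves (i).

**Step 6: parts (ii) and (iii).** Let $z^\circ=\sqrt nC\beta^\circ+W$. On the event defining $\Pi(\beta^\circ)$, (P2) gives a $\mu>0$ with $g_s(z^\circ,\mu)\ge0$. Apply (2.2) with $\omega$ in place of $t$ and with $h=\sqrt n(\beta-\beta^\circ)_S$. This yields
$$
g_s(z,\mu+\omega/\rho)\ge\omega,
$$
and (ii) follows from (2.4).

Finally, (P1) and (2.3) give $g_s(z,\lambda/\sqrt n)\ge G_n(\lambda)-\|W\|_\infty$ for every $\lambda$. So (iii) also follows from (2.4). ∎
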